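\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\GF}{GF}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Fooling-set matrices of subpolynomial rank over a division ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A square matrix $M$ is a fooling-set matrix if $M_{xx}\ne0$ for all $x$ and $M_{xy}M_{yx}=0$ for all $x\ne y$. Over a commutative field, size~$n$ forces rank at least $\sqrt n$ (Dietzfelbinger, Hromkovi\v c and Schnitger), and a random zero-nonzero pattern of constant density forces rank $\Omega(n)$ (Pourmoradnasseri and Theis).

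We show that both bounds depend on commutativity. We construct a noncommutative division ring of characteristic~$0$ over which
\begin{enumerate}[label=(\alph*),nosep]
\item there are fooling-set matrices of size $n$ and rank $2^{O((\log n)^{7/8})}=n^{o(1)}$;
\item a random fooling-set pattern of density $p$ has minimum rank $O(\sqrt{n/p})$, with probability tending to~$1$.
\end{enumerate}
Thus, over division rings, no polynomial in the rank bounds the size of a fooling set. Positive characteristic, and the true order of magnitude in~(b), remain open.
\end{abstract}

\section{Introduction}

An $n\times n$ matrix $M$ is a \textit{fooling-set matrix} of size $n$ if its diagonal entries are nonzero and $M_{xy}M_{yx}=0$ whenever $x\ne y$. Such submatrices certify lower bounds in communication complexity and for extended formulations. The strength of these certificates is limited by the rank: by a theorem of Dietzfelbinger, Hromkovi\v c and Schnitger~\cite{DHS}, a fooling-set matrix of rank $r$ over a field has size at most $r^2$. This is asymptotically sharp in positive characteristic~\cite{FT}, and sharp up to a constant factor over every field~\cite{FHLT}.

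The theorem is a statement of incidence geometry. Take $n$ points and $n$ hyperplanes in a projective space of dimension $r-1$. Suppose that no point lies on its own hyperplane, but that among any two points, one lies on the hyperplane of the other. Then $n\le r^2$. Projective spaces exist over every division ring, and so does rank: $\rk M$ is the least $r$ such that $M$ is the product of an $n\times r$ and an $r\times n$ matrix. The known arguments give the following (see the appendix; logarithms are to base~$2$).

\begin{lemma}\label{lem:known}
A fooling-set matrix of size $n$ over a division ring has rank at least $\log(n+1)$. If the division ring is finite-dimensional over its centre, the rank is at least $\sqrt n$.
\end{lemma}

A \textit{fooling-set pattern} is a fooling-set matrix with entries in $\{0,1\}$. Its \textit{minimum rank} is the least rank of a matrix with exactly the same zero positions. Pourmoradnasseri and Theis~\cite{PT} asked where between $\sqrt n$ and $n$ the minimum rank of a typical pattern lies. They introduced two models:
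\begin{description}
\item[$Q(n)$] is uniformly distributed on the fooling-set patterns of size $n$;
\item[$R(n,p)$] is uniformly distributed on those with $\lceil p\binom n2\rceil$ off-diagonal ones. The number $p=p(n)\in(0,1]$ is the \textit{density}.
\end{description}
Among other results, they proved that over any commutative field the minimum rank of $Q(n)$, and of $R(n,p)$ for constant $p$, is $\Omega(n)$ asymptotically almost surely (a.a.s.). They conjectured the same for every density. For the related minrank of random graphs, a sharp bound over every commutative field is due to Alon et al.~\cite{ABGMM}.

The proof in~\cite{DHS} uses Kronecker products, and those in \cite{PT,ABGMM} count zero patterns of polynomials. Both tools need commutativity. Our question is: \textsl{Does the rank still control the size of a fooling set, at least polynomially, if the scalars do not commute?} It does not.

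\begin{theorem}\label{thm:main}
There is a division ring $\DD$, containing $\CC$ in its centre, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item\label{main:a} For every $n\ge2$ there is a fooling-set matrix of size $n$ over $\DD$ whose rank is at most
\[
2^{O((\log n)^{7/8})}.
\]
\item\label{main:b} For every $p=p(n)\in(0,1]$, a.a.s., the minimum rank of $R(n,p)$ over $\DD$ is $O(\sqrt{n/p})$. A.a.s., that of $Q(n)$ is $O(\sqrt n)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

Part~\ref{main:a} is the main result. It gives fooling-set matrices of size $2^{\Omega((\log r)^{8/7})}$ and rank at most $r$. To our knowledge, no example of size greater than $r^2$ has been published over any division ring. Part~\ref{main:b} says that over $\DD$ a typical dense pattern does as well, up to a constant factor, as the best pattern does over a field. It also shows that the conjecture of~\cite{PT} does not extend to division rings for any density with $np\to\infty$. The conjecture itself concerns commutative fields and is not affected.

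The ring $\DD$ is built for the purpose, and by Lemma~\ref{lem:known} it is infinite-dimensional over its centre. Our proofs use positivity, so they say nothing about positive characteristic. We have not optimized the exponent $7/8$. The patterns in~\ref{main:a} are highly structured, but we expect that this is unnecessary.

\begin{conjecture}
A.a.s., the minimum rank of $Q(n)$ over $\DD$ is $n^{o(1)}$.
\end{conjecture}

The closest earlier work on division rings is in matroid theory. K\"uhne, Pendavingh and Yashfe~\cite{KPY} found a matroid that is representable over a division ring but is not multilinear over any field. B\'erczi et al.~\cite{BGILPS} characterize representability over division rings by tensor products with fixed commutatively representable matroids. These results are qualitative, and neither bounds the size of a fooling set.

Our proof starts from the linear system of bipartite rigidity~\cite{KNN}, with free noncommuting coefficients. If prescribed entries in a set $Z$ of positions cannot be completed to a matrix of small rank over $\DD$, then $Z$ supports a \emph{complex} block matrix that resembles a large all-ones rectangle. For~\ref{main:a} we therefore need a Ramsey colouring of $[n]\times[n]$ in which neither colour supports such a block matrix. We adapt the challenge--response mechanism of Barak et al.~\cite{BKSSW} and the extractor graphs of Wigderson and Zuckerman~\cite{WZ}. Their analyses condition on events inside a rectangle, which cannot be done for block matrices. We replace conditioning by estimates in the Schatten $4$-norm.

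Section~\ref{sec:ring} constructs $\DD$. Sections~\ref{sec:a} and~\ref{sec:b} prove the two parts of Theorem~\ref{thm:main}.

\section{The division ring}\label{sec:ring}

Let $\Gamma$ be the free group on generators $\gamma_{x,j}$, $x,j\in\mathbb N$, with a total order invariant under multiplication on both sides. Let $\EE$ be the Malcev--Neumann division ring of formal series $\sum_{g\in\Gamma}c_gg$ with complex coefficients and well-ordered support~\cite[Chapter~2]{CohnSF}. The \textit{leading monomial} of a nonzero series is the least element of its support. By Gaussian elimination, the nonzero members of a $d$-dimensional complex subspace of $\EE$ have exactly $d$ leading monomials.

The first lemma is a quantitative form of non-amenability (compare~\cite{Elek}).

\begin{lemma}\label{lem:forest}
Let $C\ne0$ be a finite-dimensional complex subspace of $\EE^n$, and let $C_x\subset\EE$ be its projection to coordinate $x$. If $\sum_x\gamma_{x,j}c_x=0$ for all $c\in C$ and $j\in[r]$, then $\sum_x\dim C_x>r\dim C$. The same holds with $c_x\gamma_{x,j}$ in place of $\gamma_{x,j}c_x$.
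\end{lemma}
\begin{proof}
Let $S$ be the set of pairs $(x,g)$ with $g$ a leading monomial of $C_x$, so $|S|=\sum_x\dim C_x$. Put $S_j=\{\gamma_{x,j}g:(x,g)\in S\}$. The elements of $S_j$ are leading monomials of $\sum_x\gamma_{x,j}C_x$. This space is the image of $\bigoplus_xC_x$ under a map that kills $C$, so $|S_j|\le|S|-\dim C$.

On the disjoint union of $S,S_1,\dots,S_r$, join $(x,g)$ to $\gamma_{x,j}g\in S_j$ for each $j$. Distinct neighbours of a vertex of $S_j$ have different $x$, and distinct neighbours of a vertex of $S$ have different $j$. A cycle would therefore give a nonempty reduced word equal to $1$ in $\Gamma$. So the graph is a forest, and counting edges gives $r|S|<|S|+r(|S|-\dim C)$. The other case is symmetric.
\end{proof}

Let $\cB$ be the space of $\CC$-bilinear forms $\EE\times\EE\to\CC$. It is an $\EE$-bimodule under $(e\,b\,e')(u,w)=b(ue,e'w)$. We use the following theorem of Cohn; the appendix indicates how it is obtained.

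\begin{theorem}[{\cite[Chapters~2 and~7]{CohnFIR}}]\label{thm:cohn}
For any bimodule $\cB$ over a division ring $\EE$, the tensor ring $\EE\oplus\cB\oplus(\cB\otimes_\EE\cB)\oplus\cdots$ embeds in a division ring.
\end{theorem}

Let $\DD$ be the division ring generated by the image of such an embedding. Since $\CC$ is central in the tensor ring, it is central in $\DD$. Let $\cL_r$ be the complex vector space of $n\times n$ matrices of the form
\[
M_{xy}=\sum_{j=1}^r\bigl(\gamma_{x,j}\,b_{j,y}+a_{x,j}\,\gamma_{y,j}\bigr),\qquad a_{x,j},\,b_{j,y}\in\cB .
\]
They have entries in $\cB$ and rank at most $2r$ over $\DD$. We call $Z\subseteq[n]\times[n]$ \textit{$r$-flexible} if every map $Z\to\cB$ extends to a matrix in $\cL_r$.

The next lemma describes the obstruction to flexibility. The second half of its proof is a scaling argument in the manner of Forster~\cite{Forster}. We write $\preceq$ for the positive semidefinite order.

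\begin{lemma}\label{lem:obstruction}
Suppose that $Z$ or its transpose is not $r$-flexible. Then for some $k\ge1$ there are complex $k\times k$ matrices $0\preceq P_x,P'_y\preceq I$, for $x,y\in[n]$, such that
\[
P_xP'_y=0\ \text{ for }(x,y)\notin Z,\qquad K:=\sum_xP_x=\sum_yP'_y\ \text{ is invertible},\qquad \tr K\ge rk/2 .
\]
\end{lemma}
\begin{proof}
The conclusion is symmetric, so assume that $Z$ is not $r$-flexible. The space $\cB$ is the dual of $\EE\otimes_\CC\EE$. The map $(a,b)\mapsto M|_Z$ is the dual of the linear map that sends $\omega\in(\EE\otimes\EE)^Z$ to the family of elements
\begin{equation}\label{eq:stress}
\sum_x\omega_{xy}\,(\gamma_{x,j}\otimes1),\qquad \sum_y(1\otimes\gamma_{y,j})\,\omega_{xy}.
\end{equation}
Here $\omega_{xy}=0$ outside $Z$. The dual of an injective map is surjective, so there is $\omega\ne0$ for which all the elements~\eqref{eq:stress} vanish.

View $\omega$ in $\EE^n\otimes\EE^n$ and write $\omega=\sum_{i=1}^kc^i\otimes d^i$ with $k$ minimal. Then the $c^i$ are linearly independent, and so are the $d^i$. Hence $\sum_xc^i_x\gamma_{x,j}=0$ and $\sum_y\gamma_{y,j}d^i_y=0$ for all $i,j$. Fix a basis of the span of all the $c^i_x$ and $d^i_y$. Let row $i$ of the matrix $A_x$ hold the conjugated coordinates of $c^i_x$, and let row $i$ of $A'_y$ hold the coordinates of $d^i_y$. Then $A_x^*A'_y$ is the coordinate matrix of $\omega_{xy}$, so it vanishes outside $Z$. Lemma~\ref{lem:forest}, applied to the subspaces of the spans of the $c^i$ and of the $d^i$, gives
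\begin{equation}\label{eq:spread}
\sum_x\rk(\Pi A_x)>r\rk\Pi,\qquad\sum_y\rk(\Pi A'_y)>r\rk\Pi
\end{equation}
for every nonzero $k\times k$ matrix $\Pi$. In particular, the columns of the $A_x$ span $\CC^k$, and so do those of the $A'_y$.

For $\theta>0$, minimize
\[
\sum_x\ln\det(I+\theta A_x^*HA_x)+\sum_y\ln\det(I+\theta A_y'^*H^{-1}A'_y)
\]
over positive definite $H$. By the spanning property, this function tends to infinity as $\nm H+\nm{H^{-1}}\to\infty$, so a minimizer $H$ exists. Put $F_x=(\theta H)^{1/2}A_x$ and $P_x=F_x(I+F_x^*F_x)^{-1}F_x^*$. Define $P'_y$ in the same way from $F'_y=(\theta H^{-1})^{1/2}A'_y$. These matrices lie between $0$ and $I$, and $P_xP'_y=0$ outside $Z$. The vanishing of the gradient at $H$ says that $\sum_xP_x=\sum_yP'_y$. This sum is invertible by the spanning property.

Now let $\theta\to\infty$. By symmetry we may assume that, along a subsequence, $H$ has at least $k/2$ eigenvalues that are at least $1$. We may also assume that the corresponding spectral projections $\Pi_\theta\preceq H$ converge to some $\Pi$. The trace of $P_x$ is the sum of $\lambda/(1+\lambda)$ over the eigenvalues of $\theta A_x^*HA_x\succeq\theta A_x^*\Pi_\theta A_x$. So $\liminf\tr P_x\ge\rk(\Pi A_x)$. By~\eqref{eq:spread}, $\tr K\ge rk/2$ for some $\theta$.
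\end{proof}

We will twice use the following form of the Cauchy--Schwarz inequality. If $Y$ is a scalar matrix with operator norm $\nm Y$, and $P_x,P'_y$ are Hermitian, then
\begin{equation}\label{eq:gram}
\Bigl|\sum_{x,y}Y_{xy}\tr(P_xP'_y)\Bigr|\le\nm Y\Bigl(\sum_x\tr P_x^2\Bigr)^{1/2}\Bigl(\sum_y\tr P_y'^2\Bigr)^{1/2}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}\ref{main:a}}\label{sec:a}

Throughout this section, $t$ is a sufficiently large integer, and
\[
\ell=t^8,\qquad n=2^\ell,\qquad h=2^{21t^7}.
\]
We identify $[n]$ with $X=\{0,1\}^\ell$. The aim is to colour $X\times X$ red and blue so that both colour classes, and their transposes, are $4h$-flexible.

\subsection*{Block matrices}

A \textit{block matrix} is an $X\times X$ array of complex $k\times k$ matrices. No estimate below depends on $k$. We use the trace $\tau=\tr/\nu$, where $\nu$ is supplied by Lemma~\ref{lem:test}. Put $\nm T_p=\tau(|T|^p)^{1/p}$ and $\ip{T,\Omega}=\tau(T^*\Omega)$. H\"older's inequality gives $|\ip{T,\Omega}|\le\nm T_4\nm\Omega_{4/3}$. We call $T$ \textit{$\beta$-flat} if $\nm T_2\le\beta$ and each of its $n$ block rows and $n$ block columns has operator norm at most $\beta/\sqrt h$.

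For $Z\subseteq X\times X$, let $T_Z$ be $T$ with all blocks outside $Z$ replaced by $0$. If $T$ is $\beta$-flat, so is $T_Z$. Let $\mu(Z)$ be the norm of the map $T\mapsto T_Z$ with respect to $\nm\cdot_4$. By duality it is also the norm with respect to $\nm\cdot_{4/3}$. Clearly $\mu(Z\cap Z')\le\mu(Z)\mu(Z')$.

\begin{lemma}\label{lem:test}
Suppose that $Z$ or its transpose is not $4h$-flexible. Then there are $k,\nu\ge1$ and block matrices $\Omega=\Omega_Z$ and $T^\circ$ such that
\begin{equation}\label{eq:pair}
\begin{gathered}
T^\circ=ab^*\ \text{ for isometries $a,b$ defined on $\CC^\nu$},\qquad T^\circ\text{ is $1$-flat},\\
\nm\Omega_{4/3}=1,\qquad\ip{T^\circ,\Omega}\ge1/(4\ell).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:obstruction} and put $\Omega_{xy}=P_x^{1/2}P_y'^{1/2}$. Stacking the matrices $P_x^{1/2}K^{-1/2}$ gives an isometry $a_0$, and the $P'_y$ give an isometry $b_0$ in the same way. Then $\Omega=a_0Kb_0^*$.

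The eigenvalues of $K$ are at most $n$ and have mean at least $2h$. Those below $h$ therefore contribute at most half of $\tr K^{4/3}$. So some interval $[\lambda,2\lambda)$ with $\lambda\ge h$ contributes a fraction at least $1/(2\ell)$. Let $\Pi$ be its spectral projection, $\nu=\rk\Pi$, and $T^\circ=a_0\Pi b_0^*$. Then $\nm{T^\circ}_2=1$. Since $P_x,P'_y\preceq I$ and $\nm{K^{-1/2}\Pi}\le h^{-1/2}$, the matrix $T^\circ$ is $1$-flat. Finally, $\ip{T^\circ,\Omega}\ge\lambda$ and $\nm\Omega_{4/3}\le(2\ell)^{3/4}\,2\lambda\le4\ell\lambda$. Rescale $\Omega$.
\end{proof}

Note that $\nm{T^\circ}_4=1$. It remains to find a colouring in which every $\Omega$ as in~\eqref{eq:pair} has a nonzero block of each colour.

When the rows and columns of a matrix $T$ are sorted into classes with labels $v$, we write $T_{v\bullet}$, $T_{\bullet v'}$ and $T_{vv'}$ for the corresponding submatrices. The diagonal blocks of $TT^*$ and $T^*T$ show that
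\begin{equation}\label{eq:split}
\sum_v\nm{T_{v\bullet}}_4^4\le\nm T_4^4,\qquad\sum_{v'}\nm{T_{\bullet v'}}_4^4\le\nm T_4^4 .
\end{equation}
There is a converse for supports with few $4$-cycles. It is familiar from the theory of lacunary matrices~\cite{HNO}.

\begin{lemma}\label{lem:four}
Suppose that $T_{vv'}=0$ unless $vv'$ is an edge of a bipartite graph in which any two distinct row labels have at most $\kappa$ common neighbours, $\kappa\ge1$. Then
\[
\nm T_4^4\le\kappa\Bigl(\sum_v\nm{T_{v\bullet}}_4^4+\sum_{v'}\nm{T_{\bullet v'}}_4^4\Bigr).
\]
\end{lemma}
\begin{proof}
We have $\nm T_4^4=\sum_{v,\bar v}\nm{\sum_{v'}T_{vv'}T_{\bar vv'}^*}_2^2$. The terms with $v=\bar v$ sum to $\sum_v\nm{T_{v\bullet}}_4^4$. In every other term the inner sum has at most $\kappa$ nonzero summands. By Cauchy--Schwarz, these terms total at most $\kappa\sum_{v'}\sum_{v,\bar v}\nm{T_{vv'}T_{\bar vv'}^*}_2^2=\kappa\sum_{v'}\nm{T_{\bullet v'}}_4^4$.
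\end{proof}

\subsection*{Extractors}

We need the theorem of De, Portmann, Vidick and Renner that Trevisan's extractor works in the presence of quantum side information.

\begin{theorem}[{Corollary~5.4 in~\cite{DPVR}}]\label{thm:ext}
There is an absolute constant $C$ with the following property. Let $|W|\le n$ be a power of $2$ and $0<\eps<1$. There are maps $g_1,\dots,g_d\colon X\to W$, with $\log d=O(\log^3(\ell/\eps))$, such that for all matrices $0\preceq\rho_x\preceq\sigma$ $(x\in X)$, of any size,
\[
\frac1d\sum_{u=1}^d\sum_{w\in W}\Bigl\lVert\sum_{x:\,g_u(x)=w}\rho_x-\frac1{|W|}\sum_x\rho_x\Bigr\rVert_1\le\eps\sum_x\tau(\rho_x)+C|W|\eps^{-4}\tau(\sigma).
\]
\end{theorem}

The cited corollary gives this bound without its last term, provided that the conditional min-entropy is at least $\log|W|+4\log(1/\eps)+O(1)$. That entropy is at least $\log(\sum_x\tau(\rho_x)/\tau(\sigma))$. If this is below the threshold, the last term exceeds the trivial bound $2\sum_x\tau(\rho_x)$. We call $(g_u)$ an \textit{extractor with error} $\eps$.

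The next lemma says that, after a small perturbation of a flat matrix, some $g_u$ behaves like a uniform label independent of a given label $f$. It is essential that the loss in flatness does not depend on the number of values of $f$.

\begin{lemma}\label{lem:smooth}
Let $T$ be $\beta$-flat, $\beta\ge1$, and label its rows and columns by a map $f\colon X\to V$. Let $(g_u)$ be an extractor into $W$ with error $\eps$, and suppose that $h\ge|V||W|\beta^4\eps^{-5}$. Then there are an index $u$, matrices $U_{vw},U'_{vw}$ of operator norm at most $4\ell$, and a block matrix $\widetilde T$, such that the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item With respect to the labels $(f,g_u)$, we have $\widetilde T_{(v,w),(v',w')}=|W|^{-1}\,U_{vw}\,T_{vv'}\,U_{v'w'}'^*$.
\item $\nm{\widetilde T-T}_4=O(\ell^2\eps^{1/4})\,(1+\nm T_4)$.
\item $\widetilde T$ is $O(\ell^2\eps^{-1/2}\beta)$-flat.
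\end{enumerate}
\end{lemma}
\begin{proof}
We first treat the rows. The squared singular values of each $T_{v\bullet}$ are at most $n\beta^2/h\le n$. Split the singular value decomposition of each $T_{v\bullet}$ according to the dyadic intervals containing these values. Values below $n^{-2}$ go into a remainder. This writes $T$ as the remainder plus at most $4\ell$ pieces, one for each interval. The remainder has squared operator norm at most $|V|n^{-2}$, so the fourth power of its $4$-norm is at most $|V|n^{-2}\beta^2\le\eps$.

Let $S$ be the piece for the interval $[\lambda,2\lambda)$. Each $S_{v\bullet}$ is obtained from $T_{v\bullet}$ by a projection, which can be applied on either side. Hence $\nm S_p\le\nm T_p$, and the block rows $S_x$ have norm at most $\beta/\sqrt h$. For a given $u$, put
\[
\Psi=S^*S,\qquad K_v=S_{v\bullet}^*S_{v\bullet},\qquad K_{vw}=S_{(v,w)\bullet}^*S_{(v,w)\bullet}+\frac{\eps}{|W|}K_v .
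\]
The Powers--St\o rmer inequality~\cite{PS} states that $\nm{|A|-|A'|}_2^2\le\nm{A^*A-A'^*A'}_1$. By polar decomposition, there are therefore unitaries $\Theta_{vw}$ with
\begin{equation}\label{eq:ps}
\bigl\lVert\bigl(K_{vw}^{1/2}-\Theta_{vw}(K_v/|W|)^{1/2}\bigr)\Psi^{1/2}\bigr\rVert_2^2\le\bigl\lVert\Psi^{1/2}(K_{vw}-K_v/|W|)\Psi^{1/2}\bigr\rVert_1 .
\end{equation}
Taking the inverse on the common range of $K_v$ and $K_{vw}$, define $\widetilde S$ by
\[
\widetilde S_{(v,w)\bullet}=S_{(v,w)\bullet}F_{vw},\qquad F_{vw}=K_{vw}^{-1/2}\,\Theta_{vw}\,(K_v/|W|)^{1/2}.
\]
The nonzero eigenvalues of $K_v$ lie in $[\lambda,2\lambda)$, so $\nm{F_{vw}}^2\le2/\eps$. Thus the block rows of $\widetilde S$ have norm at most $\sqrt{2/\eps}\,\beta/\sqrt h$. Moreover, $S_{(v,w)\bullet}K_{vw}^{-1/2}$ is a contraction, and $K_v^{1/2}$ is a contraction times $T_{v\bullet}$. Hence $\widetilde S_{(v,w)\bullet}$ is a contraction times $|W|^{-1/2}T_{v\bullet}$, and $\widetilde S^*\widetilde S\preceq\sum_vK_v=\Psi$.

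It follows that $E=S-\widetilde S$ satisfies $E^*E\preceq4\Psi$, so $\nm E_4^4\le4\nm{E\Psi^{1/2}}_2^2$. This is at most four times the sum of the right side of~\eqref{eq:ps} over all $v,w$. For each $v$, apply Theorem~\ref{thm:ext} with $\sigma=(\beta^2/h)\Psi$, with $\rho_x=\Psi^{1/2}S_x^*S_x\Psi^{1/2}$ if $f(x)=v$, and with $\rho_x=0$ otherwise. Since $\tau(\sigma)\le\beta^4/h$, the average of $\nm E_4^4$ over $u$ is at most
\[
4\bigl(2\eps\nm S_4^4+C|V||W|\eps^{-4}\beta^4/h\bigr)=O(\eps)\,(1+\nm T_4^4).
\]

Now add up the pieces. We get matrices $U_{vw}$, each a sum of at most $4\ell$ contractions. Let $U$ be block diagonal with respect to $f$, with block $v$ formed by stacking the $|W|^{-1/2}U_{vw}$. Then $\nm U\le4\ell$, and $UT$ is the sum of the matrices $\widetilde S$. Its block rows have norm $O(\ell\eps^{-1/2}\beta/\sqrt h)$, and the average of $\nm{UT-T}_4$ over $u$ is $O(\ell\eps^{1/4})(1+\nm T_4)$.

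The same construction for $T^*$ gives $U'$. Choose $u$ for which $\nm{UT-T}_4+\nm{TU'^*-T}_4$ is at most its average, and put $\widetilde T=UTU'^*$. Then (i) holds by construction. Parts (ii) and (iii) follow from $\nm U,\nm{U'}\le4\ell$.
\end{proof}

\subsection*{The colouring}

Let $q=\kappa m$ be a power of $2$. Let $\Sigma$ be a $\GF(2)$-vector space with $m$ elements, and $\pi\colon\GF(q)\to\Sigma$ a linear surjection. For $w,w'\in\GF(q)\times\Sigma$ and $\sigma\in\Sigma$, define
\[
w*w'=\pi(w_1w'_1)+w_2+w'_2,\qquad N^\sigma_{ww'}=m\cdot\one[w*w'=\sigma]-1 .
\]

\begin{lemma}\label{lem:gadget}
\begin{enumerate}[label=(\roman*)]
\item The bipartite graph $\{w*w'=\sigma\}$ is $q$-regular. Two distinct vertices on the same side have at most $\kappa$ common neighbours.
\item We have $\tr|N^\sigma|^4\le(qm)^4/\kappa$. The matrix $N^\sigma$ arises from $N^0$ by permuting rows, and also by permuting columns.
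\item Let $\pi'\colon\GF(q)\to\Sigma'$ be a further linear surjection, $m'=|\Sigma'|$, and $\sigma'\in\Sigma'$. The matrix with entries
\[
mm'\cdot\one[\,w*w'=\sigma,\ \pi'(w_1^3w_1'^3)=\sigma'\,]-1
\]
has operator norm at most $3m'q^{-1/4}\cdot qm$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A neighbour $w'$ of $w$ is determined by $w'_1$. Distinct vertices with the same first coordinate have no common neighbour. If the first coordinates differ by $z\ne0$, then $\pi(zw'_1)$ is prescribed, which leaves $\kappa$ choices.

(ii) Translating $w_2$ or $w'_2$ by $\sigma$ gives the permutations. For $a,b\in\GF(q)$, let $F_{a,b}$ be the $q\times q$ matrix with entries $(-1)^{\Tr(azz'+bz^3z'^3)}$, where $\Tr$ is the trace to $\GF(2)$. Expand the indicator in characters $\chi$ of $\Sigma$. This writes $N^\sigma$ as a sum of $m-1$ matrices $\pm F_{a,0}\otimes\chi\chi^\top$ with $a\ne0$. Their row spaces are mutually orthogonal, and so are their column spaces. Each has $q$ nonzero singular values, all equal to $m\sqrt q$. Hence $\tr|N^\sigma|^4\le m^5q^3=(qm)^4/\kappa$.

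(iii) Expand both indicators. We get $m'$ sums, each consisting of mutually orthogonal terms $\pm F_{a,b}\otimes\chi\chi^\top$ with $(a,b)\ne(0,0)$. It suffices to show $\nm{F_{a,b}}\le3q^{3/4}$. If $ab=0$, then $F_{a,b}$ arises from a Hadamard matrix by taking each row and column at most three times, so its norm is at most $3\sqrt q$.

Let $ab\ne0$. For $\alpha\in\GF(q)^2$, let $\phi(\alpha)$ count the pairs $(z,\bar z)$ with $(z+\bar z,z^3+\bar z^3)=\alpha$. Then $\phi(0)=q$, and $\phi\le2$ elsewhere, so $\sum\phi^2\le3q^2$. Now
\[
\tr|F_{a,b}|^4=\sum_{\alpha,\alpha'}\phi(\alpha)\phi(\alpha')(-1)^{\Tr(a\alpha_1\alpha'_1+b\alpha_2\alpha'_2)}\le3q^3,
\]
because the signs form a Hadamard matrix of order $q^2$.
\end{proof}

We use two copies of this construction, with parameters $q_i=\kappa_im_i$ and spaces $\Sigma_i$, for $i=0,1$:
\[
q_0=2^{3t^7},\qquad\kappa_0=2^{\lceil16\log\ell\rceil},\qquad m_1=2^{t^6},\qquad\kappa_1=2^{\lceil t\log^4t\rceil}.
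\]
Put $V=\GF(q_0)\times\Sigma_0$ and $W=\GF(q_1)\times\Sigma_1$. Then $|V|\le q_0^2$, $|W|\le m_1^3$ and $h=q_0^7$. Fix a linear surjection $\pi'\colon\GF(q_0)\to\Sigma_1$, and let $\xi(v,v')=\pi'(v_1^3v_1'^3)$. Theorem~\ref{thm:ext} provides extractors
\begin{align*}
f_s&\colon X\to V,\quad s\in[d_0], &&\text{with error }1/\kappa_0\text{ and }\log d_0=O(\log^3t),\\
g_u&\colon X\to W,\quad u\in[d_1], &&\text{with error }1/\kappa_1\text{ and }\log d_1=O(t^3\log^{12}t).
\end{align*}

Given shifts $c_s\in\Sigma_0$ and $e_u\in\Sigma_1$, we make the following definitions for a pair $(x,y)\in X\times X$.
\begin{itemize}[nosep]
\item The index $s$ is \textit{active} if $f_s(x)*f_s(y)=c_s$.
\item The \textit{challenge} of $s$ is $\xi(f_s(x),f_s(y))\in\Sigma_1$.
\item The \textit{response} of $u$ is $(g_u(x)*g_u(y))+e_u\in\Sigma_1$.
\end{itemize}
The pair is \textit{red} if the challenge of every active index equals some response. Otherwise it is \textit{blue}.

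We choose the shifts so that
\begin{equation}\label{eq:few}
\text{at every pair, at most $t$ indices are active, and no $4t^2$ responses are all equal.}
\end{equation}
Independent uniform shifts achieve this. Indeed, the failure probability is at most
\[
n^2(d_0/m_0)^t+n^2m_1(d_1/m_1)^{4t^2}=n^{-1+o(1)}.
\]

Let $G_s$ be the set of pairs at which $s$ is active. Let $H_{su}\subseteq G_s$ consist of those where, in addition, the response of $u$ equals the challenge of $s$. A \textit{star} of $G_s$ is a subset of $G_s$ obtained by fixing either $f_s(x)$ or $f_s(y)$. Every star is a rectangle.

\begin{lemma}\label{lem:mult}
We have $\mu(G_s)^4\le2\kappa_0$ and $\mu(H_{su})^4\le4\kappa_0\kappa_1$. If the restriction of $T$ to every star of $G_s$ has operator norm at most $\eta$, then
\[
\nm{T_{H_{su}}}_4^4\le4\kappa_0\kappa_1\,\eta^2\,\nm{T_{H_{su}}}_2^2 .
\]
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:four}, Lemma~\ref{lem:gadget}(i) and~\eqref{eq:split}.

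For the others, apply Lemma~\ref{lem:four} to $T_{H_{su}}$ with the labels $f_s$. This gives a sum over the stars. On a star with $f_s(x)$ fixed, the challenge depends only on $y$. Add it, together with $e_u$, to the second coordinate of $g_u(y)$. With these column labels and the row labels $g_u(x)$, the part of $H_{su}$ in the star is described by $w*w'=0$. So Lemma~\ref{lem:four} applies again. Stars with $f_s(y)$ fixed are treated symmetrically. We obtain
\[
\nm{T_{H_{su}}}_4^4\le\kappa_0\kappa_1\sum_{j=1}^4\sum_{R\in\mathcal R_j}\nm{T_R}_4^4,
\]
where each $\mathcal R_j$ is a partition of $H_{su}$ into rectangles contained in stars. Each partition arises by twice splitting rows or columns and passing to submatrices. By~\eqref{eq:split}, each inner sum is therefore at most $\nm T_4^4$. The last claim follows from $\nm{T_R}_4^4\le\eta^2\nm{T_R}_2^2$.
\end{proof}

\subsection*{Both colours occur}

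Blue occurs because, for a suitable $s$, the challenge is nearly independent of each response.

\begin{lemma}\label{lem:blue}
Every $\Omega$ as in~\eqref{eq:pair} has a nonzero block at a blue pair.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:smooth} to $T^\circ$, with a constant label and the extractor $(f_s)$. This is allowed since $h\ge|V|\kappa_0^5$. We get an index $s$ and a matrix $\widetilde T$ with $\nm{\widetilde T-T^\circ}_4=O(\ell^{-2})$. With respect to the labels $f_s$,
\[
\widetilde T_{vv'}=|V|^{-1}U_v\,ab^*\,U_{v'}'^*,\qquad\nm{U_v},\nm{U'_{v'}}\le4\ell .
\]
Put $T=m_0\widetilde T_{G_s}$. Then $T-\widetilde T=|V|^{-1}\diag(U_v)\,(N^{c_s}\otimes T^\circ)\,\diag(U'_{v'})^*$. By Lemma~\ref{lem:gadget}(ii), this has $4$-norm at most $16\ell^2\kappa_0^{-1/4}=O(\ell^{-2})$. Consequently
\begin{equation}\label{eq:signal}
|\ip{T,\Omega}|\ge1/(8\ell).
\end{equation}

Fix $u$. We estimate $T_{H_{su}}$ by Lemma~\ref{lem:mult}. A star consists of $q_0$ of the submatrices $\widetilde T_{vv'}$. So for $\widetilde T$ we may take $\eta^2=O(\ell^4)\,q_0/|V|^2=O(\ell^4)/(q_0m_0^2)$.

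For the $2$-norm, let $\Pi_x$ be the projection onto block row $x$. Put $P_x=|V|^{-1}a^*U_v^*\Pi_xU_va$, where $v=f_s(x)$, and define $P'_y$ likewise from $b$ and the $U'_{v'}$. These are positive semidefinite $\nu\times\nu$ matrices with $\nm{\widetilde T_{xy}}_2^2=\tau(P_xP'_y)$. Their sum over any fibre of $f_s$ is at most $(16\ell^2/|V|)I$.

Consider a rectangle $R=g_u^{-1}(w)\times g_u^{-1}(w')$. On $R$ the response of $u$ is constant, so Lemma~\ref{lem:gadget}(iii) describes $R\cap H_{su}$. Sum the $P_x$ and the $P'_y$ belonging to $R$ over the fibres of $f_s$, and apply~\eqref{eq:gram} to these sums. This gives
\[
m_0m_1\nm{\widetilde T_{R\cap H_{su}}}_2^2\le\nm{\widetilde T_R}_2^2+O(\ell^4m_1q_0^{-1/4}).
\]
There are $|W|^2\le m_1^6$ such rectangles. Since $m_1^7\le q_0^{1/4}$ and $\nm{\widetilde T}_2^2=O(\ell^4)$, we get $\nm{\widetilde T_{H_{su}}}_2^2=O(\ell^4)/(m_0m_1)$. Lemma~\ref{lem:mult} now yields
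\[
\nm{T_{H_{su}}}_4^4\le m_0^4\cdot4\kappa_0\kappa_1\cdot\frac{O(\ell^4)}{q_0m_0^2}\cdot\frac{O(\ell^4)}{m_0m_1}=O(\ell^8\kappa_1/m_1).
\]

Let $H=\bigcup_uH_{su}$. By~\eqref{eq:few}, the inclusion--exclusion formula for $H$ involves only intersections of fewer than $4t^2$ sets. In each intersection, use the last estimate for one set and the bound on $\mu(H_{su})$ for the others. Then
\[
\nm{T_H}_4\le\bigl((d_1+1)(4\kappa_0\kappa_1)^{1/4}\bigr)^{4t^2}\cdot O(\ell^8\kappa_1/m_1)^{1/4}\le2^{O(t^5\log^{12}t)-t^6/4}<\frac1{8\ell}.
\]
Together with~\eqref{eq:signal}, this shows that $\Omega$ does not vanish on $G_s\setminus H$. All pairs in that set are blue.
\end{proof}

Red occurs because the active challenges can be answered one at a time. Each answer costs only a factor $m_1^2$ in flatness.

\begin{lemma}\label{lem:red}
Every $\Omega$ as in~\eqref{eq:pair} has a nonzero block at a red pair.
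\end{lemma}
\begin{proof}
For $I\subseteq[d_0]$, let $Z_I$ be the set of pairs whose set of active indices is exactly $I$. By~\eqref{eq:few}, at most $(d_0+1)^t$ of these sets are nonempty, and
\[
\one_{Z_I}=\sum_{I'\supseteq I,\ |I'|\le t}(-1)^{|I'\setminus I|}\prod_{s\in I'}\one_{G_s}.
\]
Hence $\mu(Z_I)\le(d_0+1)^t(2\kappa_0)^{t/4}$. By pigeonhole there is $I=\{s_1,\dots,s_j\}$, $0\le j\le t$, such that $T_0=T^\circ$ and $\Omega_0=\Omega_{Z_I}$ satisfy
\[
\nm{T_0}_4,\ \nm{\Omega_0}_{4/3}\le A_0,\qquad|\ip{T_0,\Omega_0}|\ge1/A_0,\qquad\text{where }A_0=2^{O(t\log^3t)}.
\]
Put $A_i=\ell^{11i}A_0$. For $i=1,\dots,j$ we construct $u_i$, $T_i$ and $\Omega_i$ with the following properties.
\begin{enumerate}[label=(\Roman*),nosep]
\item $\Omega_i$ is a scalar multiple of the restriction of $\Omega_{i-1}$ to $H_{s_iu_i}$.
\item $T_i$ is $m_1^{2i}$-flat, and $\nm{T_i}_4,\nm{\Omega_i}_{4/3}\le A_i$.
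\item $|\ip{T_i,\Omega_i}-\ip{T_{i-1},\Omega_{i-1}}|\le\kappa_1^{-1/4}A_i^2$.
\end{enumerate}
This suffices. Indeed, $t\kappa_1^{-1/4}A_t^2<1/A_0$ for large $t$, so $\Omega_j\ne0$. Thus $\Omega$ has a nonzero block in $Z_I\cap H_{s_1u_1}\cap\dots\cap H_{s_ju_j}$, and all pairs in this set are red.

For step $i$, write $s=s_i$ and $A=A_{i-1}$, and let $S=(T_{i-1})_{G_s}$. Since $\Omega_{i-1}$ is supported on $G_s$, we have $\ip{S,\Omega_{i-1}}=\ip{T_{i-1},\Omega_{i-1}}$. By Lemma~\ref{lem:mult}, $\nm S_4=O(\ell^4A)$. Also $S$ is $\beta$-flat with $\beta=m_1^{2(i-1)}\le q_0$, so $|V||W|\beta^4\kappa_1^5\le q_0^7=h$. Apply Lemma~\ref{lem:smooth} to $S$, with the label $f_s$ and the extractor $(g_u)$. We get $u=u_i$ and a matrix $\widetilde S$ with
\begin{equation}\label{eq:close}
\nm{\widetilde S-S}_4=O(\ell^6\kappa_1^{-1/4}A).
\end{equation}
By part (i) of that lemma, $\widetilde S$ is supported on $G_s$.

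Let $E=m_1\widetilde S_{H_{su}}-\widetilde S$. By the same part, $E=\diag(U_{vw})\,\widehat S\,\diag(U'_{v'w'})^*$, where
\[
\widehat S_{vv'}=|W|^{-1}N^{\xi(v,v')+e_u}\otimes S_{vv'}
\]
and the matrices $N^\sigma$ are now those on $W$. Within $\widehat S_{v\bullet}$, a permutation of the columns turns every $N^\sigma$ into $N^0$. So Lemma~\ref{lem:gadget}(ii) gives $\nm{\widehat S_{v\bullet}}_4^4\le\nm{S_{v\bullet}}_4^4/\kappa_1$. Permuting rows gives the same bound for $\widehat S_{\bullet v'}$. Since $\widehat S_{vv'}=0$ unless $v*v'=c_s$, Lemma~\ref{lem:four} and~\eqref{eq:split} give $\nm{\widehat S}_4^4\le2\kappa_0\nm S_4^4/\kappa_1$. Therefore
\begin{equation}\label{eq:noise}
\nm E_4=O(\ell^{10}\kappa_1^{-1/4}A).
\end{equation}

Define
\[
T_i=\kappa_1^{1/4}E,\qquad\Omega_i=\kappa_1^{-1/4}\,\frac{m_1}{m_1-1}\,(\Omega_{i-1})_{H_{su}}.
\]
Property (I) is immediate. The norm bounds in (II) follow from~\eqref{eq:noise} and from $\mu(H_{su})=O(\ell^4\kappa_1^{1/4})$. Each block of $E$ is the corresponding block of $\widetilde S$ times a scalar of modulus at most $m_1$. So $T_i$ is flat with parameter $\kappa_1^{1/4}m_1\cdot O(\ell^2\kappa_1^{1/2}\beta)\le m_1^2\beta$.

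Finally, $E$ equals $(m_1-1)\widetilde S$ on $H_{su}$. Hence
\[
\ip{T_i,\Omega_i}=\ip{m_1\widetilde S_{H_{su}},\Omega_{i-1}}=\ip{\widetilde S+E,\Omega_{i-1}},
\]
and (III) follows from~\eqref{eq:close}, \eqref{eq:noise} and H\"older's inequality.
\end{proof}

It remains to turn the colouring into a matrix.

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:a}]
By Lemmas~\ref{lem:test}, \ref{lem:blue} and~\ref{lem:red}, both colour classes and their transposes are $4h$-flexible. Start with the matrix $M$ whose entries all equal one nonzero element of $\cB$. It has rank $1$. For $j=\ell,\ell-1,\dots,1$, add two matrices to $M$:
\begin{itemize}[nosep]
\item one supported on the rectangle $\{(x,y):x_j=0,\,y_j=1\}$, which cancels the current entries $M_{xy}$ there for which $(x,y)$ is red;
\item one supported on the transposed rectangle, which cancels the current entries $M_{yx}$ there for which $(x,y)$ is blue.
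\end{itemize}
Each can be obtained from a member of $\cL_{4h}$ by setting some rows and columns to zero. So each has entries in $\cB$ and rank at most $8h$.

The diagonal never changes. Let $x\ne y$ first differ in position $j$, say with $x_j=0$ and $y_j=1$. Step $j$ makes one of $M_{xy},M_{yx}$ zero. The later steps concern positions where $x$ and $y$ agree, so they leave both entries alone. The result is a fooling-set matrix of size $2^{t^8}$ and rank at most $1+16\ell h=2^{O(t^7)}$.

For an arbitrary size, take the least sufficiently large $t$ for which $2^{t^8}$ is at least that size, and pass to a principal submatrix.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}\ref{main:b}}\label{sec:b}

For random patterns we exclude the obstruction of Lemma~\ref{lem:obstruction} by a spectral argument. Now $n$ is arbitrary, and $J$ is the $n\times n$ all-ones matrix.

\begin{lemma}\label{lem:spectral}
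If a real matrix $Y$ vanishes on $Z$ and $r>2\nm{Y-J}$, then $Z$ is $r$-flexible.
\end{lemma}
\begin{proof}
Otherwise take $P_x,P'_y$ and $K$ from Lemma~\ref{lem:obstruction}. Then $Y_{xy}\tr(P_xP'_y)=0$ for all $x,y$. Since $P_x^2\preceq P_x$ and $P_y'^2\preceq P'_y$, inequality~\eqref{eq:gram} gives
\[
\tr K^2=\sum_{x,y}(J-Y)_{xy}\tr(P_xP'_y)\le\nm{Y-J}\tr K .
\]
But $\tr K^2\ge(\tr K)^2/k\ge(r/2)\tr K$, a contradiction.
\end{proof}

To cover all densities we use a theorem of Le, Levina and Vershynin.

\begin{theorem}[{Theorem~2.1 in~\cite{LLV}}]\label{thm:llv}
Let $A$ be the adjacency matrix of a graph on $N$ vertices whose edges appear independently with probabilities $p_{ij}$, and let $d=\max Np_{ij}\ge1$. With probability at least $1-1/N$, the following holds. If the edges at any set of at most $10N/d$ vertices are deleted, leaving a graph with adjacency matrix $A'$ and maximum degree $d'$, then $\nm{A'-\mathbf EA}=O(\sqrt d+\sqrt{d'})$.
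\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:b}]
If $p<2/n$, the trivial bound $n$ suffices. So let $p\ge2/n$. Select each unordered pair of indices independently with probability $p/2$, and orient it uniformly at random. Let $A$ be the resulting $0/1$ matrix. A.a.s.\ at most $p\binom n2$ pairs are selected. Adding further random oriented pairs therefore couples $A$ with $R=R(n,p)$ so that a.a.s.\ $A\le R$ entrywise. In $Q(n)$, each pair carries a one independently with probability $2/3$. So the same holds for $R=Q(n)$, with $p=1$.

The strictly upper triangular part of $A$ has independent entries of mean $p/4$. Regard it as a bipartite graph on $N=2n$ vertices, for which $d=np/2$. We claim that a.a.s.\ at most $10N/d$ vertices have degree above $2d$. If $d>\sqrt n$, there are none, by Chernoff's bound. Let $d\le\sqrt n$. By Chebyshev's inequality, each degree exceeds $2d$ with probability at most $1/d$. Degrees on the same side are independent, so a second application of Chebyshev's inequality proves the claim.

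Delete the edges at these vertices and apply Theorem~\ref{thm:llv}. Do the same for the lower triangular part. Add the two resulting $n\times n$ matrices and multiply by $4/p$. A.a.s.\ this gives a matrix $Y$ that vanishes on the zero set $Z$ of $R$ and satisfies
\[
\nm{Y-J}\le1+O(\sqrt d/p)=O(\sqrt{n/p}).
\]
Replacing one entry of $Y$ by zero changes this norm by at most $4/p\le4\sqrt{n/p}$. By Lemma~\ref{lem:spectral}, there is thus an $r=O(\sqrt{n/p})$ such that $Z\cup\{e\}$ is $r$-flexible for every position $e\notin Z$.

Consider the complex vector space of matrices in $\cL_r$ that vanish on $Z$. For each $e\notin Z$, those that also vanish at $e$ form a proper subspace. A complex vector space is not a finite union of proper subspaces. So some matrix in $\cL_r$ has zero set exactly $Z$, and its rank is at most $2r$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:known}}

Fix an index $x$. Among the other indices $y$, either at least half have $M_{xy}=0$, or at least half have $M_{yx}=0$. Together with $x$, these indices give a block triangular principal submatrix. By induction its rank is at least $1+\log((n-1)/2+1)=\log(n+1)$.

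The second claim is the argument of~\cite{DHS}. If the division ring has dimension $d$ over its centre, embed it in the $d\times d$ matrices over the centre. Then $M$ becomes a matrix $\widehat M$ of rank at most $d\rk M$ over a field. The blocks $M_{xy}\otimes M_{yx}^\top$ form a submatrix of $\widehat M\otimes\widehat M^\top$. This submatrix is block diagonal and invertible, so $nd^2\le(d\rk M)^2$. \qed

\section{On Theorem~\ref{thm:cohn}}

Cohn proves that a ring with a weak algorithm is a free ideal ring \cite[Section~2.4]{CohnFIR}, and that every free ideal ring embeds in a division ring \cite[Section~7.5]{CohnFIR}. For the reader's convenience we recall why the tensor ring $\bigoplus_j\cB^{\otimes j}$ has a weak algorithm with respect to its grading.

Passing to leading terms, consider a homogeneous relation $\sum_{i=1}^ma_ib_i=0$ with nonzero homogeneous $a_i,b_i$, in which $a_m$ has the largest degree. We must write $a_m$ as a right linear combination of the other $a_i$, with homogeneous coefficients of the matching degrees. The degree $e$ of $b_m$ is the least among those of the $b_i$. Since $\EE$ is a division ring, there is a left $\EE$-linear map $\varphi\colon\cB^{\otimes e}\to\EE$ with $\varphi(b_m)=1$. Applying $\varphi$ to the last $e$ tensor factors of the relation gives $a_m=-\sum_{i<m}a_i\,(\mathrm{id}\otimes\varphi)(b_i)$, as required.

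\end{document}
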